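# Polylogarithmic and Square-Root Regret at Once in Average-Reward Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in an average-reward zero-sum stochastic game of diameter $D$ against an arbitrary opponent. For this problem, Wei, Hong and Lu proved a regret bound of $\tilde O((DS^2AT^2)^{1/3})$. We give a single algorithm with two guarantees. Its regret is $\tilde O(DS\sqrt{AT})$ with high probability, uniformly over games. On every fixed game $M$, its expected regret is at most $\log^2T+C_M$. The algorithm does not know $D$, and equilibria may be mixed, non-unique or degenerate. The main device is to play with the *squares* of the probabilities that an optimistic planner recommends.

## 1 Introduction

A stochastic game (SG) describes two agents whose simultaneous actions determine both a payoff and the next state of a shared environment. In the online problem, a learner who does not know the game controls one of them. The learner tries to earn the game value in every step, whatever the other agent does.

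Wei, Hong and Lu [14] studied this problem under the average-reward criterion. Their optimistic algorithm UCSG has regret $\tilde O((DS^2AT^2)^{1/3})$ when the learner can reach every state. When all policy pairs reach every state, it has regret $\tilde O(D^3S^5A+DS\sqrt{AT})$. Jafarnia-Jahromi, Jain and Nayyar [8] later obtained Bayesian regret of order $\sqrt T$ under the weaker condition.

With one player, optimism gives $\sqrt T$ regret in the worst case and also logarithmic regret on each fixed instance [9]. With two players this fails. Maiti, Jamieson and Ratliff [12] showed that it suffers $\Omega(\sqrt T)$ regret on a fixed $2\times2$ matrix game, and they designed a different algorithm with polylogarithmic regret for such games. Zhang [16] extended this to $C_M\log^2T$ for all matrix games. That guarantee concerns a single state and is not uniform over games.

We obtain both guarantees with one algorithm, in every SG covered by [14]. We know of no earlier result of this kind, even for general matrix games.

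An informal example shows why the two goals pull against each other. Take the payoff matrix
$$\begin{pmatrix}0&\alpha\\ \alpha'&-1\end{pmatrix},\qquad \alpha=\alpha'=0 .$$
No optimal strategy uses row 2. Suppose the entries $\alpha$ and $\alpha'$ have been sampled $n$ and $n'$ times. The learner cannot exclude $\alpha\approx n^{-1/2}$ and $\alpha'\approx n'^{-1/2}$, which would raise the value to about $(nn')^{-1/2}$. Worst-case safety therefore calls for $nn'$ of order $T$, so row 2 must be played with frequency about $1/n$. Optimism plays it with frequency $n^{-1/2}$ and pays $\sqrt n$. The square of that frequency is both sufficient and affordable.

We show that squaring works in general. The optimistic policy is split into elementary mixed strategies, which are played with squared probabilities. A maximum principle for the bias vector shows that this slower exploration still refutes an over-optimistic value in time.

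Several ingredients come from earlier work.

- Doubling phases and optimistic planning are from [9, 14], and the treatment of rarely seen entries is from R-max [5].
- Steering a mixed strategy with the opponent's observed actions is due to [12].
- Ordering columns by accuracy, and letting the opponent's imbalance pay for estimation error, are due to [16].
- We also use sign-compatible decompositions [13] and logarithmic limit sets [2]. Semialgebraic methods for SGs go back to [3].

Another line of work hides the opponent's actions from the learner [1, 6, 11]. Polylogarithmic regret on every game is impossible in that model [7].

## 2 Preliminaries

**Game model.** There are $S$ states. Player 1, the learner, chooses a row $a\in\mathcal A^1$, and Player 2 chooses a column $b\in\mathcal A^2$. Let $A=|\mathcal A^1||\mathcal A^2|$. We call $e=(s,a,b)$ an *entry*. Playing it produces a reward in $[0,1]$ and a next state, drawn from a fixed law with mean reward $r_e$ and transition vector $p_e$.

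The learner observes the reward, the next state and $b$. Player 2 may know the game, the algorithm and the whole past, but not the learner's random draws in the current step.

**Estimates.** Let $\hat r_e,\hat p_e$ be the empirical means of the first $n$ outcomes of $e$, and put
$$\mathrm{err}_e(n)=\max\{|\hat r_e-r_e|,\ \|\hat p_e-p_e\|_1\}.$$
We regard the outcomes of each entry as an i.i.d. sequence drawn in advance.

**Notations.** We write $p_eh=\sum_{s'}p_e(s')h(s')$, $\operatorname{sp}(h)=\max h-\min h$ and $z_+=\max\{z,0\}$. A *minor* is the determinant of a square submatrix. Ties are broken by a fixed measurable rule.

## 3 Problem Setting and Results Overview

Let $T^{\pi^1,\pi^2}_{s\to s'}$ be the expected time to reach $s'$ from $s$ under stationary policies $\pi^1,\pi^2$. We use the weaker of the two assumptions in [14].

**Assumption 1.** $\max_{s,s'}\max_{\pi^2}\min_{\pi^1}T^{\pi^1,\pi^2}_{s\to s'}\le D$, where $D\ge1$.

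Under this assumption the game value $\rho^*$ does not depend on the initial state. Moreover, there are $h^*$ and a stationary policy $x^*$ with
$$\sum_a x_s^*(a)(r_{sab}+p_{sab}h^*)\ge\rho^*+h^*(s)\qquad\text{for all }s,b$$
[14, Theorem E.1]. The regret is $\mathrm{Reg}_T=\sum_{t=1}^T(\rho^*-r_t)$.

**Theorem 3.1.** *The algorithm SOSG of Section 4 takes as input only the state set, the action sets and $T\ge3$. For every game $M$ satisfying Assumption 1, every initial state and every opponent, the following hold.*

*(a) With probability at least $1-2/T$, $\ \mathrm{Reg}_T=\tilde O(DS\sqrt{AT})$. The hidden factor is a universal polynomial in $\log(SAT)$.*

*(b) $\mathbb E[\mathrm{Reg}_T]\le o(\log^2T)$ as $T\to\infty$, uniformly over opponents. In particular, $\mathbb E[\mathrm{Reg}_T]\le\log^2T+C_M$, where $C_M$ depends only on $M$.*

Part (a) alone follows from standard arguments [8, 9]. The content of the theorem is that (a) and (b) hold together. Already with one player, the corresponding lower bounds are $\Omega(\sqrt{DSAT})$ [9] and $\Omega(\log T)$ [10]. Part (b) is asymptotic: our $C_M$ is very large and not explicit. We make no claim of polynomial running time.

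**Remark 3.2.** SOSG contains a fallback algorithm, and the proof of (b) uses no property of it. Any algorithm can serve as the fallback. Its worst-case bound is then kept, up to an additive $\sqrt T\log^2T+2$ and an extra failure probability $1/T$.

## 4 Squared-Optimism Stochastic Game Algorithm (SOSG)

Let $m$ be the total number of minors of $S$ matrices of size $|\mathcal A^1|\times|\mathcal A^2|$. Set
$$\iota=8\log(2^{S+1}SAT^2),\qquad \ell=\big\lfloor(\log\log T)^{1/(2m+4)}\big\rfloor,\qquad \epsilon=\exp(-\ell^{2m+3}).$$
Then $\ell\to\infty$ and $\epsilon^{-\ell}\le\log T$, so every fixed power of $1/\epsilon$ is $(\log T)^{o(1)}$.

Time is divided into *phases*, and phases are divided into *runs*.

> **Algorithm 1: SOSG.** Repeat for each phase.
>
> 1. **Initialize.** Freeze the sample counts $N_e$ and the estimates $\hat r_e,\hat p_e$. Set the *level* $W=\iota$. The phase ends once some entry $e$ has been played $\max\{1,N_e\}$ times in it.
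> 2. **Start a run.** Let $\mathcal K=\{e:N_e\ge W/\epsilon^2\}$. Set $\beta_e=\sqrt{W/N_e}$ on $\mathcal K$ and $\beta_e=\infty$ elsewhere. Compute the plan $(\bar x,\bar h,\bar\rho)$ of Section 4.1. In the first run of the phase, set $U=\bar\rho$.
> 3. **Build** the atoms of Section 4.2 and the controllers of Section 4.3.
> 4. **Play.** In each step, draw an atom $v$ of the current state with probability proportional to its weight $\omega_v$. Draw the action from the controller of $v$. Update that controller and all weights.
> 5. **Raise the level.** When the counter $P^+$ of Section 4.2 reaches $W/\epsilon^3$, double $W$ and go to Step 2.
>
> **Guard.** Switch permanently to the fallback if $\ell<2$, if any instruction is undefined, or if $\sum_{\tau\le t}(U_\tau-r_\tau)>\sqrt T\log^2T$. Here $U_\tau$ is the value of $U$ at time $\tau$.
>
> **Fallback.** Keep the same rule for phases. In each phase, play the policy $\bar x$ planned with radii $\sqrt{\iota/N_e}$.

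### 4.1 Optimistic planning

Given radii $\beta_e$, define
$$\bar Q_e(h)=\min\{2,\hat r_e+\beta_e\}+\max\{p'h:\ p'\text{ a distribution},\ \|p'-\hat p_e\|_1\le\beta_e\}.$$
An infinite radius gives $\bar Q_e(h)=2+\max h$. The *plan* maximizes $\rho$ over stationary policies $x$ and vectors $h$, subject to
$$\sum_a x_s(a)\bar Q_{sab}(h)\ge\rho+h(s)\qquad\text{for all }s,b. \tag{1}$$
Among the maximizers we take one of least span, with $\min\bar h=0$.

**Lemma 4.1.** *If each radius is at least the current error of its entry, then the plan exists, $\rho^*\le\bar\rho\le2$ and $\operatorname{sp}(\bar h)\le2D$. Moreover, $\bar Q_e(\bar h)\le r_e+p_e\bar h+4D\min\{1,\beta_e\}$.*

### 4.2 Atoms and their weights

For each state, form the matrix $\bar G_s$ with entries $\bar G_{sab}=\bar Q_{sab}(\bar h)-\bar h(s)-\bar\rho$.

Choose $\sigma\in\{\exp(-\ell^{2i+1}):0\le i\le m\}$ so that no minor has absolute value in $(\sigma^{\ell^2},\sigma]$. This is possible because the $m+1$ intervals are disjoint. Put $\eta=\sigma^\ell$, so that $\eta^\ell\ge\epsilon$. Declare the minors of absolute value at most $\eta^\ell$ to be zero, and keep the signs of the others.

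Lemma 5.1 provides matrices $G_s$ whose minors have exactly the declared signs. The algorithm does not know $G_s$ and uses only these signs. We write $G_{s,b}$ for column $b$ of $G_s$.

An *atom* at $s$ is given by a row set $I$ and a column set $B$ with $|I|=|B|+1$. We require the alternately signed maximal minors of the $I\times B$ submatrix of $G_s$ to be nonzero and of one sign. Normalizing them gives a distribution $v$ with support $I_v=I$ and with $v^\top G_{s,b}=0$ for $b\in B$. Pure actions are atoms with $B=\emptyset$. The same formula applied to $\bar G_s$ gives a known approximation $\bar v$.

By Laplace expansion, $v^\top G_{s,b}$ for $b\notin B$ is a signed minor divided by the normalizer, so its sign is known. We call the *pair* $(v,b)$ positive, negative or zero accordingly.

Let $n_v^+$ and $n_v^-$ count the earlier visits to $s$ in this run at which the opponent's column was positive, respectively negative, for $v$. A visit counts whichever atom was drawn. Define
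$$c_v=\min_{a\in I_v}\bar x_s(a),\qquad z_v=\frac{c_v^2\,(n_v^--\eta n_v^+)}{\eta W},\qquad \omega_v=\frac{c_v^2}{(1+(z_v)_+)^2}.$$
Let $P_v^\pm$ be the sum of the weights that $v$ had at the visits counted by $n_v^\pm$. Let $P^\pm=\sum_vP_v^\pm$, summed over the atoms of all states.

### 4.3 Controllers

The *entries of a pair* $j=(v,b)$ at $s$ are the $(s,a,b)$ with $a\in I_v$. Let $g_j$ be the restriction of $G_{s,b}$ to $I_v$. A pair is *tight* if it is zero and all its entries lie in $\mathcal K$. Its *successors* are the states to which one of its entries has positive empirical transition probability.

A set $R$ of tight pairs is a *core* if it has two properties.

- **Balance.** For each atom, the vectors $g_j$ of its pairs in $R$ have a vanishing linear combination with all coefficients positive.
- **Recurrence.** From each successor of a pair $j\in R$, a possibly empty path along pairs of $R$ leads back to the state of $j$.

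Unions of cores are cores. A nonnegative linear dependency is a sum of nonnegative dependencies of minimal support [13], and the coefficients of those are proportional to minors. Hence both balance and linear independence can be read from the declared signs.

**Estimating $g_j$.** If a tight pair $j$ lies in no core, put $w_j=\iota/\eta^3$ and take $\hat g_j$ from $\bar G$.

Otherwise, let $R_j$ be a core containing $j$ whose least entry count is as large as possible, and let $w_j$ be that count. Choose $\hat h$, $\hat\rho$ and distributions $\hat v$ on $I_v$, within $\eta^4$ of $\bar h,\bar\rho,\bar v$ in each coordinate, to minimize
$$\max_{(v,b)\in R_j}\Big|\sum_a\hat v(a)\big(\hat r_{sab}+\hat p_{sab}\hat h-\hat h(s)-\hat\rho\big)\Big|, \tag{2}$$
where $s$ is the state of $v$. The coordinates of $\hat g_j$ are the bracketed terms at the entries of $j$.

**The controller of $v$.** Order the tight pairs of $v$ by decreasing $w_j$. Greedily select a basis $\mathcal B$ of their vectors $g_j$. Let $\hat\mu_{ij}$ be the least-squares coefficients of $\hat g_j$ on the vectors $\hat g_i$, over those $i\in\mathcal B$ that do not come after $j$. The other coefficients are zero.

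The controller stores $y\in\mathbb R^{\mathcal B}$, initially zero. It plays the point $x(y)$ nearest to $\bar v$ in
$$\{x\in\mathbb R^{I_v}:\ \mathbf 1^\top x=1,\ \ \hat g_i^\top x=y_i\text{ for }i\in\mathcal B\}.$$
When $v$ is drawn and the resulting pair $j$ is tight, it updates
$$y_i\leftarrow(1-1/w_j)\,y_i+\eta\,\hat\mu_{ij}/w_i\qquad(i\in\mathcal B). \tag{3}$$

## 5 Analysis

Except in the proof of Theorem 3.1(a), we fix $M$ and take $T$ sufficiently large in terms of $M$. We use three conventions.

- $C$ is a constant depending only on $M$.
- $\kappa$ is a quantity of the form $\sigma^{-C}$.
- $X\lesssim Y$ means $X\le\epsilon^{-C}Y$.

The constants may change between occurrences. For large $T$ we have $C\le1/\sigma$, $\kappa\eta\le1/\ell$ and $\eta^{-C}\le1/\epsilon$. Every statement about a run also applies to its initial segments. The lemmas are proved in the appendices.

**Two events.** Let $\mathcal E_1$ be the event that $\mathrm{err}_e(n)\le\frac12\sqrt{\iota/n}$ for all $e$ and $n\le T$. Hoeffding's inequality and the bound $\Pr(\|\hat p-p\|_1>u)\le2^S\exp(-nu^2/2)$ [15] give $\Pr(\mathcal E_1)\ge1-1/T$. A run is *valid* if its frozen estimates satisfy these error bounds.

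Put $Z=1+\max_{e,\,n\le T}n\,\mathrm{err}_e(n)^2$. On $\mathcal E_1$ we have $Z\le\iota$. Doob's $L^4$ inequality on each dyadic block of $n$ gives $\mathbb EZ^2\le C\log T$, so $\mathbb EZ\le C\sqrt{\log T}$.

Within a step, we reveal the column, the atom, the row and the outcome, in this order. Consider events that specify a pair, a pair and a row, or a pair, a row and a next state. Over a time interval, let $X$ count such an event. Let $\mu$ be the sum of its conditional probabilities just before the last draw involved. Let $\mathcal E_2$ be the event that
$$\mu/2-C\iota\le X\le2\mu+C\iota$$
for all these events and all intervals. Both $\exp(\mu/2-X)$ and $\exp(X-2\mu)$ are supermartingales, so a union bound gives $\Pr(\mathcal E_2)\ge1-1/T$.

**The benchmark of a run.** For $u\in[0,1]^{\mathcal K}$, replace $\bar Q_e(h)$ in (1) by $r_e+u_e+p_eh$ on $\mathcal K$ and by $2+\max h$ elsewhere. Let $V_{\mathcal K}(u)$ be the supremum of the feasible $\rho$. Put
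$$\rho_{\mathcal K}=V_{\mathcal K}(0)\ge\rho^*,\qquad \varphi_{\mathcal K}=V_{\mathcal K}-\rho_{\mathcal K},\qquad \Delta=\bar\rho-\rho_{\mathcal K}.$$
The function $\varphi_{\mathcal K}$ is nondecreasing and 1-Lipschitz in the maximum norm. It is semialgebraic by the Tarski–Seidenberg theorem.

In a valid run, $\bar Q_e(h)\ge r_e+\beta_e/2+p_eh$ and $\beta_e\le\epsilon$ on $\mathcal K$. With Lemma 4.1, this gives
$$0\le\varphi_{\mathcal K}(\beta/2)\le\Delta\le C\epsilon. \tag{4}$$

### 5.1 Bounding the regret against $\rho_{\mathcal K}$

The first lemma says that the declared signs are exact for the true game at a nearby bias vector.

**Lemma 5.1.** *In a valid run there are a vector $h$ and matrices $G_s$, determined at the start of the run, with the following properties.*

1. *$G_e=r_e+p_eh-h(s)-\rho_{\mathcal K}$ for $e=(s,a,b)\in\mathcal K$.*
2. *The minors have the declared signs, and the nonzero ones are at least $\sigma/2$ in absolute value.*
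3. *The quantities $h,\rho_{\mathcal K},G,v$ are within $\eta^4$ of $\bar h,\bar\rho,\bar G,\bar v$ in each coordinate. The nonzero numbers among $v(a)$ and $|v^\top G_{s,b}|$ are at least $1/\kappa$.*
4. *Each $\bar x_s$ is a convex combination $\sum_v\lambda_vv$ of atoms, such that no column is positive for one of these atoms and negative for another. Also $\lambda_v\le\kappa c_v$.*

The weights limit the losses on negative pairs.

**Lemma 5.2.** *In a valid run, an atom $v$ of the current state is drawn with probability between $\omega_v/C$ and $\kappa\omega_v$. Moreover,*
$$P_v^-\le4\eta W+16\eta P_v^+,\qquad c_v^2n_v^+\le c_v^2n_v^-/\eta+W+4P_v^+ .$$

The controllers limit the losses on tight pairs. Let $j_t$ be the pair of step $t$, and let $x_t$ be the distribution played by its controller. Let $q^\circ$ count the steps of the run whose pair is not tight.

**Lemma 5.3.** *In a valid run, the controller of $v$ always plays a distribution on $I_v$ within $\kappa\eta$ of $v$. On $\mathcal E_1\cap\mathcal E_2$,*
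$$-\sum_{t:\ j_t\text{ tight}}g_{j_t}^\top x_t\le\eta^{-3}Z+\eta\iota+\eta q^\circ .$$

Let $n^{\rm out}$ count the plays of entries outside $\mathcal K$ in the run. Put $\eta_0=\epsilon^{1/\ell}$, which is at most $\eta$ in every run.

**Lemma 5.4.** *There is a martingale difference sequence $(\xi_t)$ with $|\xi_t|\le1/\epsilon$ such that, on $\mathcal E_1\cap\mathcal E_2$, every run satisfies*
$$\sum_t(\rho_{\mathcal K}-r_t-\xi_t)\le2\eta_0^{-3}Z+\frac W\ell+\frac{n^{\rm out}}{\eta_0}-\eta_0P^+ .$$

### 5.2 Bounding the optimism $U-\rho_{\mathcal K}$

It remains to show that the guard does not fire. The key fact is that squared probabilities explore enough: a run can last long only if its plan is barely optimistic.

**Lemma 5.5.** *On $\mathcal E_1\cap\mathcal E_2$, a run of level $W$ and length $n$ satisfies $n\Delta^2\lesssim W$.*

At high levels this bound is too weak by a factor $W/\iota$. The next lemma recovers that factor.

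**Lemma 5.6.** *Let $\varphi:[0,1]^d\to[0,\infty)$ be semialgebraic, nondecreasing and 1-Lipschitz in the maximum norm, with $\varphi(0)=0$. There is a constant $C_\varphi$ such that $\varphi(\theta u)\le C_\varphi\,\theta\,\varphi(u)$ for all $u\in(0,1]^d$ and $\theta\in(0,1]$.*

**Proof of Theorem 3.1.** (a) On $\mathcal E_1$, Lemma 4.1 gives $\rho^*\le U\le2$. So the regret before the switch is at most $\sqrt T\log^2T+2$. Appendix A bounds the regret of the fallback by $\tilde O(DS\sqrt{AT})$, outside a further event of probability $1/T$.

(b) Let $\mathcal E$ be the event that $\mathcal E_1$ and $\mathcal E_2$ hold and that all partial sums of $(\xi_t)$ are at most $2\epsilon^{-1}\sqrt{T\log T}$. By Azuma's inequality, $\Pr(\mathcal E)\ge1-3/T$. We work on $\mathcal E$, up to and including any step at which the guard fires. All instructions are defined, by Lemmas 4.1 and 5.1–5.3.

There are at most $C\log T$ phases. Since $P^+\le CT$, each phase has at most $C\log T$ runs.

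*Summing over runs.* A run of level $W$ has $n^{\rm out}\le SAW/\epsilon^2$ and $Z\le W$. So the three positive terms in Lemma 5.4 total at most $\eta_0W/(2\epsilon^3)$. If the run is not the first of its phase, its predecessor ended with $P^+\ge W/(2\epsilon^3)$, and the predecessor's negative term cancels them.

Only the first runs remain, and these have $W=\iota$. Over all first runs, each entry is played at most $2\iota/\epsilon^2$ times while outside $\mathcal K$. Hence, for every $t$,
$$\sum_{\tau\le t}(\rho_{\mathcal K(\tau)}-r_\tau-\xi_\tau)\le C\log T\,\Big(\eta_0^{-3}Z+\frac{\iota}{\ell}\Big)+\frac{\iota}{\epsilon^{3}}. \tag{5}$$

*The guard.* We claim that a run of length $n$ satisfies
$$U-\rho_{\mathcal K}\lesssim\sqrt{\iota/n}. \tag{6}$$
Radii increase with the level, so $U\le\bar\rho$. If $W\le\iota/\epsilon$, then (6) follows from Lemma 5.5.

Otherwise, put $\theta=8D\sqrt{\iota/W}\le1$. By Lemma 4.1, the first plan of the phase is feasible for the problem that defines $V_{\mathcal K}(\theta\beta/2)$. Lemma 5.6, (4) and Lemma 5.5 then give
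$$U-\rho_{\mathcal K}\le\varphi_{\mathcal K}(\theta\beta/2)\le C\theta\Delta\lesssim\sqrt{\iota/n}.$$
The constant is uniform because there are finitely many sets $\mathcal K$. This proves (6).

Multiply (6) by $n$ and sum over the at most $C\log^2T$ runs, using Cauchy–Schwarz. Adding (5) gives
$$\sum_{\tau\le t}(U_\tau-r_\tau)\lesssim\sqrt T\log^{3/2}T .$$
The hidden factor is $(\log T)^{o(1)}$, so the guard never fires on $\mathcal E$.

*The expectation.* We have $\mathbb E\,\mathrm{Reg}_T=\mathbb E[\mathrm{Reg}_T-\sum_t\xi_t]$. On $\mathcal E$, the quantity in brackets is at most the right side of (5), because $\rho_{\mathcal K}\ge\rho^*$. Off $\mathcal E$, it is at most $2T/\epsilon$. Therefore
$$\mathbb E\,\mathrm{Reg}_T\le(\log T)^{3/2+o(1)}+\frac{C\log^2T}{\ell}=o(\log^2T).$$
The finitely many smaller horizons are absorbed into $C_M$. ∎

## 6 Open Problems

A gap remains between our $o(\log^2T)$ and the lower bound $\Omega(\log T)$. We do not know whether the worst-case guarantee forces a larger rate than $\log T$ on some games. It is also open whether both guarantees can be achieved in polynomial time, with $C_M$ expressed through natural gaps of the game.

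## A Proof of Lemma 4.1 and the Fallback Bound

**Proof of Lemma 4.1.** We use the vanishing-discount argument of [14, Appendix E]. Let $(\mathcal Th)(s)$ be the value of the matrix game $(\bar Q_{sab}(h))_{a,b}$. This operator is monotone and commutes with adding constants. So for $\gamma<1$ there is a solution of $V=\mathcal T(\gamma V)$ with $0\le V\le2/(1-\gamma)$.

Let Player 2 use optimal strategies of these matrix games. Since $\bar Q_e(\gamma V)\ge\gamma p_eV$, the process $\gamma^tV(s_t)$ is a supermartingale under every stationary policy of Player 1. From a given state $s$, let Player 1 reach a maximizer of $V$ at a time $\tau$ with $\mathbb E\tau\le D$. Then
$$V(s)\ge\mathbb E[\gamma^\tau]\max V\ge\max V-2D .$$
A subsequential limit as $\gamma\to1$ gives $\mathcal Th=h+\rho$ with $\operatorname{sp}(h)\le2D$ and $\rho\le2$.

If $(h',\rho')$ is feasible in (1), evaluating at a maximizer of $h'-h$ shows that $\rho'\le\rho$. Thus $\rho$ is optimal. Feasibility of $(x^*,h^*,\rho^*)$ gives $\rho\ge\rho^*$. The last claim follows from the span bound and the triangle inequality. ∎

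**The fallback.** Let $e_t$ be the entry played at time $t$. In a phase whose radii cover the errors, (1) and Lemma 4.1 show that
$$\rho^*-r_t+\bar h(s_t)-\bar h(s_{t+1})-4D\min\{1,\beta_{e_t}\}$$
has nonpositive mean given the past and $b_t$. Its absolute value is $O(D)$. Set it to zero at all other times. By Azuma's inequality, its sum is $O(D\sqrt{T\log T})$ with probability at least $1-1/T$.

The bias terms telescope to at most $2D$ in each of the $O(SA\log T)$ phases. The doubling rule gives $\sum_t\min\{1,\beta_{e_t}\}=O(\sqrt{\iota SAT})$. So on $\mathcal E_1$ the regret is
$$O\big(D\sqrt{\iota SAT}+DSA\log T\big).$$
This is $\tilde O(DS\sqrt{AT})$ when $T\ge A$. For $T<A$, the trivial bound $T$ suffices.

## B Proofs of Lemmas 5.1 and 5.2

We use the Łojasiewicz inequality [4, Section 2.6] in the following form. Let $F_1,\dots,F_k$ be polynomials on a compact box, and let $F=\max_i|F_i|$. There are $C,\alpha>0$ such that every point $z$ of the box with $F(z)\le1/C$ is within $CF(z)^\alpha$ of a common zero in the box. If there is no common zero, the statement is vacuous by compactness.

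**Proof of Lemma 5.1.** Take as variables $z$ the vector $h$ and the numbers $G_e$ for $e\notin\mathcal K$, all in $[-2D-2,2D+2]$. Define the remaining entries of $G(z)$ by item 1.

Let $\bar z$ consist of $\bar h$ and the $\bar G_e$ with $e\notin\mathcal K$. By (4) and Lemma 4.1, $G(\bar z)$ is within $C\epsilon$ of $\bar G$. So the minors declared zero are at most $C\eta^\ell$ in absolute value at $\bar z$.

There are finitely many choices of $\mathcal K$ and of a set of minors. Hence, with constants depending only on $M$, these minors have a common zero within $C\eta^{\alpha\ell}\le\eta^5$ of $\bar z$. The other minors keep their signs and at least half their size. This proves items 1 and 2. Item 3 follows from the formulas for $v$ and $v^\top G_{s,b}$ in terms of minors.

For item 4, consider the polytope of distributions $x$ satisfying the following constraints:

- $x^\top G_{s,b}\ge0$ whenever $\bar x_s^\top G_{s,b}\ge0$;
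- $x^\top G_{s,b}\le0$ whenever $\bar x_s^\top G_{s,b}\le0$.

It contains $\bar x_s$. At a vertex with support $I$, the active columns have rank $|I|-1$ on $I$, so the vertex is an atom. Write $\bar x_s$ as a convex combination of vertices. Finally, $\bar x_s(a)\ge\lambda_vv(a)\ge\lambda_v/\kappa$ for $a\in I_v$. ∎

**Proof of Lemma 5.2.** By (1), $\bar x_s^\top G_{s,b}\ge-\eta^4$ for all $b$. Some atom in item 4 has $\lambda_v\ge1/C$. It has no negative column, since such a column would give $\bar x_s^\top G_{s,b}\le-1/\kappa$. Its weight is therefore always $c_v^2\ge1/\kappa$. So the total weight at $s$ lies in $[1/\kappa,C]$, which proves the first claim.

Let $\Psi(z)=\int_z^\infty(1+u_+)^{-2}\,du$. Then $\Psi(0)=1$ and $\Psi(z)\ge\max\{0,-z\}$. One step moves $z_v$ by at most 1, so the integrand changes by a factor of at most 4 along the step.

A negative column thus lowers $\Psi(z_v)$ by at least $\omega_v/(4\eta W)$. A positive column raises it by at most $4\omega_v/W$. Hence
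$$\max\{0,-z_v\}\le1+\frac{4P_v^+}{W}-\frac{P_v^-}{4\eta W},$$
which gives both inequalities. ∎

## C Proof of Lemma 5.3

For large $T$, $\epsilon$ is below every positive transition probability. In a valid run, the empirical successors of a tight pair are then its true successors.

### C.1 Accuracy of $\hat g_j$

Suppose $j$ lies in a core. Let $\varepsilon$ be the largest error among the entries of $R_j$. Then $\varepsilon\le\epsilon$ and $w_j\varepsilon^2\le Z$. The choice $(h,\rho_{\mathcal K},(v))$ is admissible in (2), so the minimum there is at most $C\varepsilon$.

Let $X$ be the set of states reachable along $R_j$ from the state of $j$. By recurrence, $X$ is closed and strongly connected, and each of its states carries a pair of $R_j$.

At each $s\in X$, average the expressions inside the absolute value in (2), using the balance coefficients. By Cramer's rule, these can be chosen to sum to one and to be at least $1/\kappa$. The terms $\hat v^\top g_i$ cancel. With $f=\hat h-h$, what remains is
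$$|(\Pi f)(s)-f(s)-(\hat\rho-\rho_{\mathcal K})|\le C\varepsilon\qquad(s\in X).$$
Here $\Pi$ is an irreducible stochastic matrix on $X$ whose positive entries are at least $1/\kappa$.

Evaluating at a maximizer and a minimizer of $f$ on $X$ gives $|\hat\rho-\rho_{\mathcal K}|\le C\varepsilon$. Hence, whenever $\Pi(s,s')>0$,
$$\max_Xf-f(s')\le\kappa\big(\max_Xf-f(s)+\varepsilon\big).$$
Following paths from a maximizer shows that $f$ has span at most $\kappa\varepsilon$ on $X$. Therefore $\|\hat g_j-g_j\|_2\le\kappa\varepsilon$.

A pair in no core has error at most $C\eta^4$ and $w_j=\iota/\eta^3$. So all errors are at most $C\eta^4$, and
$$E:=\sum_{j\text{ tight}}w_j\|\hat g_j-g_j\|_2^2\le\kappa Z+C\eta^5\iota. \tag{7}$$

### C.2 One controller

Fix an atom $v$. By Lemma 5.1, the matrix with columns $g_i$, $i\in\mathcal B$, has least singular value at least $1/\kappa$. This remains true after appending $\mathbf 1$, because $v^\top g_i=0$ and $v^\top\mathbf 1=1$. It also remains true with $\hat g_i$ in place of $g_i$. Hence $x(y)$ is $\kappa$-Lipschitz and $\|x(0)-v\|\le\kappa\eta^4$.

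By the greedy choice of basis, $g_j=\sum_i\mu_{ij}g_i$, where only indices with $w_i\ge w_j$ occur. The singular value bound gives
$$\|\mu_{\cdot j}\|,\ \|\hat\mu_{\cdot j}\|\le\kappa,\qquad \|\hat\mu_{\cdot j}-\mu_{\cdot j}\|\le\kappa\sqrt{E/w_j}.$$
Update (3) is a convex combination of $y_i$ and $\eta\hat\mu_{ij}w_j/w_i$. So $\|y\|\le\kappa\eta$ at all times, which proves the first claim of the lemma. Also, an update on pair $j$ moves $x$ by at most $\kappa\eta/w_j$.

On $\mathbb R^{\mathcal B}$, use the inner product $\langle u,u'\rangle_w=\sum_iw_iu_iu_i'$. Let $\pi_i=g_i^\top x$ be the true payoffs, and put $o=\pi-y$. Then $o_i=(g_i-\hat g_i)^\top x$ and $\|o\|_w\le\sqrt E$.

Consider an update on pair $j$, and mark updated quantities by a prime. Put $\alpha=1/w_j$, $d=(\mu_{ij}/w_i)_i$ and $\hat d=(\hat\mu_{ij}/w_i)_i$. Then
$$\langle d,\pi\rangle_w=g_j^\top x,\qquad \|d\|_w^2\le\kappa\alpha,\qquad \|\hat d-d\|_w\le\kappa\alpha\sqrt E,\qquad\|o'-o\|_w\le\kappa\eta\alpha\sqrt E .$$
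So (3) becomes
$$\pi'=(1-\alpha)\pi+\eta d+\alpha\zeta,\qquad \zeta=o+\frac{o'-o+\eta(\hat d-d)}{\alpha},\qquad\|\zeta\|_w\le2\sqrt E. \tag{8}$$
By convexity,
$$\begin{aligned}\|\pi'\|_w^2&\le(1-\alpha)\|\pi+\eta d\|_w^2+\alpha\|\zeta+\eta d\|_w^2\\&\le(1-\alpha)\|\pi\|_w^2+2\eta\,g_j^\top x+\alpha(8E+1).\end{aligned}$$

Let $q_j$ count the plays of pair $j$ in the run. Put $\Theta=1+\sum_jq_j/w_j$, summed over the tight pairs of all atoms. Sum the last inequality over the updates of this controller. With $H=\|\pi_{\rm end}\|_w^2+\sum_t\alpha_t\|\pi_t\|_w^2$, we get
$$-2\eta\sum_tg_{j_t}^\top x_t\le\Theta(8E+1)-H .$$
Summing (8) and applying Cauchy–Schwarz gives $\eta\|\sum_td_t\|_w\le\sqrt{\Theta H}+2\Theta\sqrt E$. Eliminating $H$ yields
$$-\sum_tg_{j_t}^\top x_t\le\frac{\Theta(6E+1)}{\eta}-\frac{\eta}{4\Theta}\Big\|\sum_td_t\Big\|_w^2. \tag{9}$$

### C.3 Summing over atoms

If $\Theta\le1/\eta$, then (7) and (9) bound the total by $\eta^{-3}Z+\eta\iota$, as required.

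Suppose $\Theta>1/\eta$, and let $j$ maximize $q_j/w_j$. Then $q_j\ge\Theta w_j/C$. Since $w_j\ge\iota/\eta^3$ and $E\le\kappa\iota$, the positive terms in (9) total at most $\kappa\eta^2q_j$. It therefore suffices to show that either $\eta q^\circ$, or the subtracted term in (9) for some atom, is at least $\eta q_j/\kappa$.

Let $\Lambda=\sigma^{-C_1}$ with $C_1$ a sufficiently large constant. By pigeonhole, there is $\tau\in[q_j\Lambda^{-C},q_j]$ such that no tight pair has its count in $[\tau/\Lambda,\tau)$. If $q^\circ\ge\tau/\Lambda$, we are done, so assume otherwise. Define
$$R^+=\{i:w_i>w_j\},\qquad R=R^+\cup\{i\text{ tight}:q_i\ge\tau\}.$$
The set $R^+$ is a core, being the union of all cores whose least entry count exceeds $w_j$. At most $C\tau/\Lambda$ steps use a pair outside $R$.

*The set $R$ is recurrent.* Take $i\in R\setminus R^+$ and a successor $s'$ of $i$. Let $X$ be the set reachable from $s'$ along $R$, and suppose the state of $i$ is not in $X$. By $\mathcal E_2$, the trajectory enters $X$ at least $\tau/\kappa-C\iota$ times, where this $\kappa$ does not depend on $C_1$. It leaves $X$ at most $C\tau/\Lambda$ times. These two numbers differ by at most one. That is impossible for large $C_1$, because $\tau/\iota\ge\Lambda^{-C}\eta^{-3}$.

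*The set $R$ is not balanced.* Otherwise it is a core containing $j$, so one of its pairs $i$ has an entry $e$ with $N_e\le w_j$. This pair is not in $R^+$, so $q_i\ge\tau$. By $\mathcal E_2$, the number of plays of $e$ is at least
$$\tau/\kappa-C\iota\ \ge\ w_j/(\kappa\eta)-C\iota\ >\ N_e .$$
This contradicts the rule that ends a phase.

*Imbalance gives a gain.* By Farkas' lemma, there are an atom $v$ and a vector $\nu$ with $\nu^\top g_i\ge0$ for all pairs $i$ of $v$ in $R$, and $\nu^\top g_i\ge1$ for one of them. Taking a basic solution gives $\|\nu\|\le\kappa$, with $\kappa$ independent of $C_1$.

Balance of $R^+$ forces $\nu^\top g_i=0$ for the pairs of $v$ in $R^+$. So the pair with $\nu^\top g_i\ge1$ has $q_i\ge\tau$. For the controller of $v$, we obtain
$$\frac\tau2\le\nu^\top\sum_tg_{j_t}=\Big\langle(\nu^\top g_i)_{i\in\mathcal B},\ \sum_td_t\Big\rangle_w\le\kappa\sqrt{w_j}\,\Big\|\sum_td_t\Big\|_w .$$
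The subtracted term in (9) is thus at least $\eta\tau^2/(\kappa\Theta w_j)\ge\eta q_j/\kappa$. ∎

## D Proof of Lemma 5.4

In a valid run, define
$$Y_t=\rho_{\mathcal K}+h(s_t)-h(s_{t+1})-r_t+\mathbb 1\{j_t\text{ tight}\}\,g_{j_t}^\top x_t+\eta\,\mathbb 1\{j_t\text{ not tight}\}-\eta^{-1}\mathbb 1\{e_t\notin\mathcal K\}.$$
Let $\xi_t$ be $Y_t$ minus its mean given the past and $b_t$. Outside valid runs, put $\xi_t=0$. Then $|\xi_t|\le1/\epsilon$.

Now condition also on the atom. By Lemmas 5.1 and 5.3, the mean of $Y_t$ is:

- zero if the pair is tight;
- at most $C-1/(\kappa\eta)\le-1$ if the pair has an entry outside $\mathcal K$;
- at most $-1/\kappa$ for any other positive pair;
- at most $C$ for any other negative pair.

Average over the atom and apply Lemma 5.2:
$$\sum_t(Y_t-\xi_t)\le\kappa P^--P^+/\kappa\le\kappa\eta W-\eta P^+ .$$
In $\sum_tY_t$, the bias terms telescope to a quantity of absolute value at most $C$. Lemma 5.3 then gives
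$$\sum_t(\rho_{\mathcal K}-r_t-\xi_t)\le C+\eta^{-3}Z+\eta\iota+\kappa\eta W+n^{\rm out}/\eta-\eta P^+ .$$
The lemma follows from $Z\ge1$, $\iota\le W$, $\kappa\eta\le1/\ell$ and $\eta\ge\eta_0$. ∎

## E Proof of Lemma 5.5

Let $n_e$ and $n_{sb}$ count the plays in the run of entry $e$ and of column $b$ at state $s$. The rule that ends a phase gives $n_e\beta_e^2\le W$ on $\mathcal K$ and $n_e\lesssim W$ elsewhere. Step 5 gives $P^+\lesssim W$.

Put $f=\bar h-h$. For $e=(s,a,b)\in\mathcal K$, separate the downward and upward moves of $f$:
$$d_e=\sum_{s'}p_e(s')\big(f(s)-f(s')\big)_+,\qquad \gamma_e=4D\beta_e+\sum_{s'}p_e(s')\big(f(s')-f(s)\big)_+ .$$
For $e\notin\mathcal K$, put $d_e=0$ and $\gamma_e=\eta^4+\Delta$. In both cases, $d_e,\gamma_e\le C\eta^4$ and $\bar G_e\le G_e+\gamma_e-d_e-\Delta$. So (1) implies
$$\Delta+\sum_a\bar x_s(a)d_{sab}\le\bar x_s^\top G_{s,b}+\sum_a\bar x_s(a)\gamma_{sab}. \tag{10}$$

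We go through the states in decreasing order of $f$ and prove that
$$n_{sb}\Delta^2\lesssim W,\qquad n_{sab}\,d_{sab}^2\lesssim W\qquad\text{for all }a,b. \tag{11}$$
Summing the first bound over $s$ and $b$ proves the lemma. The inductions below have at most $SA$ steps in total, so all hidden exponents depend only on $M$. Fix $s$, and assume (11) at all states with larger $f$.

**Step 1: upward moves are small.** We show that
$$n_e\gamma_e^2\lesssim W\qquad\text{for every entry }e\text{ at }s. \tag{12}$$
This is clear outside $\mathcal K$, and it is clear for the term $4D\beta_e$. Let $e\in\mathcal K$, and let $s'$ satisfy $p_e(s')>0$ and $u=f(s')-f(s)>0$.

Between $f(s)$ and $f(s')$, some two consecutive values of $f$ differ by at least $u/S$. Let $X$ be the set of states above this gap. By $\mathcal E_2$, the trajectory enters $X$ at least $n_e/C-C\iota$ times. It leaves $X$ at least as often, minus one.

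Entries outside $\mathcal K$ account for $\lesssim W$ exits. Any other exit uses an entry $e'$ at a state of $X$ with $d_{e'}\ge u/C$, and then $n_{e'}u^2\lesssim W$ by (11). Hence $n_eu^2\lesssim W$, which proves (12).

**Step 2: each row is sampled at nearly its squared probability.** Write $\bar x=\bar x_s=\sum_v\lambda_vv$ as in Lemma 5.1. Suppose $b$ is negative for an atom $v$ of this decomposition. Then $b$ is positive for none of its atoms. The left side of (10) is nonnegative, so
$$\lambda_v\le\kappa\sum_a\bar x(a)\gamma_{sab}. \tag{13}$$
We now prove, for the rows in decreasing order of $\bar x(a)$, that
$$n_{sb}\,\big(\bar x(a)\gamma_{sab}\big)^2\lesssim W\qquad\text{for all }b. \tag{14}$$
We may assume $\bar x(a)>0$. Choose $v$ with $\lambda_vv(a)\ge\bar x(a)/C$. Then $\bar x(a)/\kappa\le c_v\le\bar x(a)$.

If $b$ is negative for $v$, then (13) gives $\bar x(a)\le\kappa\sum_{a'}\bar x(a')\gamma_{sa'b}$. The rows with $\bar x(a')\le\bar x(a)$ contribute at most $\kappa\eta^4\bar x(a)\le\bar x(a)/2$ to the right side. The other rows satisfy (14) by induction. So $n_{sb}\bar x(a)^2\lesssim W$ for each negative column of $v$, and hence $c_v^2n_v^-\lesssim W$.

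It follows that $(z_v)_+\lesssim1$ throughout the run, so $\bar x(a)^2\lesssim\omega_v$ at all times. Lemmas 5.2 and 5.3 and the event $\mathcal E_2$ now give
$$\bar x(a)^2n_{sb}\lesssim n_{sab}+W\qquad\text{for every column }b.$$
Multiplying by $\gamma_{sab}^2$ and using (12) proves (14).

**Step 3: downward moves are small.** By (13) and (14), every atom of the decomposition satisfies $\lambda_v^2n_v^-\lesssim W$. For $\lambda_v>0$, multiply the second inequality of Lemma 5.2 by $\lambda_v^2/c_v^2\le\kappa$. Since $P^+\lesssim W$, this gives $\lambda_v^2n_v^+\lesssim W$.

Now $\bar x^\top G_{s,b}$ is at most $C$ times the total coefficient of the atoms for which $b$ is positive. Hence $n_{sb}(\bar x^\top G_{s,b})_+^2\lesssim W$. Substituting this and (14) into (10) gives
$$n_{sb}\Big(\Delta+\sum_a\bar x(a)d_{sab}\Big)^2\lesssim W .$$

Finally, every atom containing row $a$ has weight at most $\bar x(a)^2$. So $n_{sab}\le\kappa\,\bar x(a)^2n_{sb}+C\iota$ on $\mathcal E_2$. Both bounds in (11) follow. ∎

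## F Proof of Lemma 5.6

Suppose first that $\varphi$ vanishes at a point $u^0$ with positive coordinates. Then $\varphi(\theta u)=0$ for $\theta\le\min_iu_i^0$, and monotonicity handles larger $\theta$. So we may assume that $\psi(z)=\log\varphi(\exp z)$ is finite and continuous for $z\le0$. Here $\exp$ acts coordinatewise.

**The function $\psi$ is nearly piecewise linear.** The graph of a semialgebraic function lies in the zero set of a nonzero polynomial [4, Chapter 2]. Where that polynomial vanishes, its two largest terms agree in absolute value up to a bounded factor. Taking logarithms, we find $C_0>0$ such that every $z\le0$ satisfies one of the following:

- $|a\cdot z|\le C_0$ for one of finitely many nonzero vectors $a$;
- $|\psi(z)-q\cdot z|\le C_0$ for one of finitely many vectors $q$.

Let $\mathcal N$ consist of these vectors $a$, the nonzero differences $q-q'$, and the unit vectors $\mathbf e_i$. Call $z\le0$ *deep* if $|a\cdot z|>2C_0$ for all $a\in\mathcal N$.

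The deep points with prescribed signs of $a\cdot z$ form a convex *region*. At a deep point, exactly one $q$ satisfies $|\psi(z)-q\cdot z|\le C_0$. By continuity and connectedness, this $q$ is constant on each region.

**Each region has $q\cdot\mathbf 1\ge1$.** Fix $z$ in the region. For fixed $\tau$ and large $n$, both $nz$ and $nz+\tau\mathbf e_i$ lie in the region. Their $\psi$-values differ by $q_i\tau$, up to an error of $2C_0$. Monotonicity gives $q_i\ge0$.

If $q_i>0$, fix $\tau$ with $q_i\tau\ge2C_0+\log2$. By the Lipschitz property,
$$\varphi(\exp(nz))\le\varphi(\exp(nz+\tau\mathbf e_i))-\varphi(\exp(nz))\le\exp(nz_i+\tau).$$
Letting $n\to\infty$ gives $q\cdot z\le z_i$. Therefore
$$q\cdot z=\sum_iq_iz_i\ge(q\cdot\mathbf 1)(q\cdot z).$$
Also $q\cdot z<0$, because $\varphi(\exp(nz))\to0$. Hence $q\cdot\mathbf 1\ge1$.

**Conclusion.** Let $z=\log u$. The slabs $|a\cdot z'|\le2C_0$ cannot cover a sufficiently large cube. So there is a deep point $z'$ with $z-C_1\mathbf 1\le z'\le z$, where $C_1$ depends only on $\varphi$.

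Consider the ray $z'-\tau\mathbf 1$, $\tau\ge0$. It avoids the slabs with $a\cdot\mathbf 1=0$ and spends a bounded interval of $\tau$ in each other slab. The rest of the ray consists of at most $|\mathcal N|+1$ intervals, each inside one region. Along any subinterval of these, $\psi$ drops by at least its length minus $2C_0$. Since $\psi$ never increases along the ray,
$$\psi(z'-\tau\mathbf 1)\le\psi(z)-\tau+C_2$$
for a constant $C_2$.

If $\theta\le\exp(-C_1)$, take $\tau=\log(1/\theta)-C_1$. Then $\log(\theta u)\le z'-\tau\mathbf 1$, so
$$\varphi(\theta u)\le\exp(C_1+C_2)\,\theta\,\varphi(u).$$
For larger $\theta$, monotonicity suffices. ∎
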